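\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\herm}{\mathrm{H}}
\newcommand{\eopt}{\eta^{\mathrm{opt}}}
\newcommand{\Lmax}{\bm{\Lambda}^{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{RIS-assisted Cell-Free MIMO with Dynamic Users:\\
A Short Stability Proof by a Change of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Reconfigurable Intelligent Surface (RIS) serving users who come and go
must be configured so that their number stays under control. For a
cell-free multiple-input multiple-output (MIMO) uplink with no direct
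links, Poisson arrivals and exponential file sizes, Bou Chaaya, Assaad
and Chahed proved that phase shifts attaining a fraction
$\gamma\in[\pi/4,1]$ of the best mean channel gain stabilize the
stability region scaled by $\gamma$. Their argument uses fluid limits and
a Lyapunov function. In this paper, we give an elementary proof under the
same rate model. We take any stable network, slow its clock by the factor
$\gamma$, and couple it with the designed network so that the latter
never holds more users. No stability criterion and no description of the
stability region are needed. The proof applies to every
$\gamma\in(0,1]$, and also when interference is a nondecreasing function
of the user population.
\end{abstract}

\section{INTRODUCTION}
Reconfigurable intelligent surfaces (RIS) give a wireless network some
control over its own propagation conditions. One of their uses is in
cell-free MIMO, where distributed access points (APs) jointly decode the
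users and a RIS compensates for blocked links \cite{chien}. When users
arrive at random and leave after sending a file, a basic measure of a RIS
design is the set of arrival rates for which the mean number of users
remains bounded.

Such questions are commonly treated with fluid limits, as in
\cite{bonald2001} for bandwidth sharing and in \cite{assaad} for power
control in massive MIMO. The effect of imperfect optimization on
stability was studied for scheduling in \cite{lin}. Following the method
of \cite{assaad}, the authors of \cite{source} showed that a phase shift
design of accuracy $\gamma\geq\pi/4$ stabilizes a fraction $\gamma$ of
the stability region of a RIS-assisted cell-free uplink. Their proof
passes to a fluid limit, restates the design as a utility maximization
over rates, derives a drift inequality from a tangent bound and an
auxiliary optimization problem, and integrates a differential inequality
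for a weighted quadratic Lyapunov function. We are not aware of another
proof of their theorem. A different line of work establishes stability by
comparing two systems path by path. It was applied to random access in
\cite{rao} and to interfering cells in \cite{bonald2004}, and
\cite[Lemma~1]{borst} gives a general comparison result for multiclass
birth and death processes.

In this paper, we prove \cite[Theorem~1]{source} by one such comparison.
By definition, each point $\bm\lambda$ of the stability region comes with
a stable network. Played at speed $\gamma$, this network is still stable,
has arrival rates $\gamma\bm\lambda$, and serves its users no faster than
the designed network does. The designed network is therefore stable too.
The rate bound behind the last step already appears in
\cite[Eq.~(9)]{source}, and the coupling is of the standard kind found in
\cite{borst}; both are proved below. Our contribution is the choice of
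the slowed network as the object of comparison, which makes the rest of
the original argument unnecessary.

\section{SYSTEM MODEL}\label{sec:model}
\subsection{CHANNEL MODEL}
The setting is that of \cite{source}. Users at $K$ locations reach $N$
single-antenna APs only through a RIS with $M$ elements. The phase shifts
$\bm\theta\in[0,2\pi]^M$ define $\phi_m=e^{j\theta_m}$ and
$\bm\Theta=\diag(\bm\phi)$. The channels from location $k$ to the RIS and
from the RIS to AP $n$ are Rayleigh, with covariances
$\overline\alpha_k\bm R_{\mathrm r}$ and
$\widetilde\alpha_n\bm R_{\mathrm t}$. Here
$\overline\alpha_k,\widetilde\alpha_n>0$, and
$\bm R_{\mathrm r},\bm R_{\mathrm t}$ are positive semi-definite with
unit diagonal. Every cascaded channel has mean gain proportional to
\begin{equation*}
 \eta(\bm\theta)
 =\tr\big(\bm\Theta^\herm\bm R_{\mathrm t}\bm\Theta\bm R_{\mathrm r}\big)
 =\bm\phi^\herm\bm R\,\bm\phi,
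\end{equation*}
where the entrywise product
$\bm R=\bm R_{\mathrm t}\odot\bm R_{\mathrm r}^\intercal$ is positive
semi-definite. We set $\eopt=\max_{\bm\theta}\eta(\bm\theta)$. This is
positive, since $\eta$ has mean $\tr\bm R=M$ under independent uniform
phases.

\subsection{UPLINK TRANSMISSION}
We take the effective signal to interference and noise ratio (ESINR) of
\cite[Eq.~(4)]{source} as part of the model. After cancelling a factor
$\overline\alpha_k$, it reads $\mathrm{ESINR}_k=a_k\eta/(b\eta+c)$, with
\begin{gather*}
 a_k=\overline\alpha_kP_k\Big(\sum_n\widetilde\alpha_n\Big)^2,\qquad
 c=\sigma^2\sum_n\widetilde\alpha_n,\\
 b=\Big(\sum_n\widetilde\alpha_n^2\Big)\sum_{l=1}^K\overline\alpha_lP_l,
\end{gather*}
where $P_k>0$ are the transmit powers and $\sigma^2>0$ is the noise
power.

This formula counts every location as an interferer. One may prefer to
restrict the sum over $l$ to the occupied locations. To cover both
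conventions, we let $b=b(\mathbf x)\geq0$ be any nondecreasing function
of the vector $\mathbf x\in\mathbb Z_+^K$ of user counts, with vectors
ordered componentwise. A constant $b$ gives the formula of \cite{source}.
The rate of location $k$ is then
\begin{equation}\label{eq:rate}
 r_k(\eta,\mathbf x)=\log\Big(1+\frac{a_k\eta}{b(\mathbf x)\eta+c}\Big).
\end{equation}

\subsection{USERS / FLOWS ARRIVAL MODEL}
Users arrive at the locations as independent Poisson processes with rates
$\bm\lambda=[\lambda_1,\dots,\lambda_K]^\intercal$. Each carries one
file, or flow, of exponential size with mean one, as in
\cite[Section~IV]{source}. Starting from a fixed initial state, the
vector $\mathbf X(t)$ of user counts thus jumps in continuous time
according to
\begin{align*}
 X_k&\to X_k+1 &&\text{at rate }\lambda_k,\\
 X_k&\to X_k-1 &&\text{at rate }
     r_k\big(\eta(\bm\theta(t)),\mathbf X\big),\text{ if }X_k>0.
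\end{align*}
A \emph{policy} selects $\bm\theta(t)$ from the history of $\mathbf X$
before time $t$, possibly using independent randomness. Fixed
configurations and slot-by-slot updates are special cases. We write
$|\mathbf x|=\sum_kx_k$ and use the stability notions of \cite{source}.

\begin{definition}[\textit{Strong Stability}]\label{def:stable}
A network is stable when
\begin{equation*}
 \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E|\mathbf X(t)|<\infty.
\end{equation*}
\end{definition}

\begin{definition}\label{def:region}
The stability region $\Lmax$ consists of the vectors $\bm\lambda$ for
which at least one policy yields a stable network.
\end{definition}

Admitting only fixed configurations in Definition~\ref{def:region} cannot
enlarge $\Lmax$, so the theorem below covers that reading as well.

\section{RIS PHASE SHIFTS DESIGN}\label{sec:design}
The design problem of \cite{source} is
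\begin{equation*}
 \text{(P1)}\qquad
 \underset{\bm\theta\in[0,2\pi]^M}{\text{maximize}}\quad
 \sum_{k=1}^KX_k\log(\mathrm{ESINR}_k).
\end{equation*}
Each $\mathrm{ESINR}_k$ is strictly increasing in $\eta$. Hence, for
$\mathbf X\neq\mathbf 0$, (P1) has the same solutions as
\begin{equation*}
 \text{(P2)}\qquad
 \underset{|\phi_1|=\dots=|\phi_M|=1}{\text{maximize}}\quad
 \bm\phi^\herm\bm R\,\bm\phi,
\end{equation*}
and it is (P2) that the design solves, exactly or approximately. We say
that phase shifts have \emph{accuracy} $\gamma$ if
\begin{equation}\label{eq:accuracy}
 \eta(\bm\theta)\geq\gamma\,\eopt.
\end{equation}
An exact solution has accuracy $1$. The semi-definite relaxation with
Gaussian randomization used in \cite{source} provides an accuracy
$\gamma\in[\pi/4,1]$ \cite{so,zhang}. The stability analysis uses nothing
about the design except \eqref{eq:accuracy}.

\begin{remark}
The constant $\pi/4$ is quoted from the literature in \cite{source}. For
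completeness, we recall its known proof by the method of Rietz
\cite{rietz,alon}. Let $\bm\Phi$ maximize $\tr(\bm R\bm\Phi)$ over
positive semi-definite matrices with unit diagonal, so that
$\tr(\bm R\bm\Phi)\geq\eopt$. Draw $\bm z\sim\mathcal{CN}(\bm0,\bm\Phi)$,
and put $\phi_m=z_m/|z_m|$ and $\kappa=\E|z_m|=\sqrt\pi/2$. Since
$z_l-\Phi_{lm}z_m$ is centered and independent of $z_m$, we have
$\E[\bm\phi\bm z^\herm]=\kappa\bm\Phi$. Therefore
\begin{align*}
 0&\leq\E\big[(\bm\phi-\kappa\bm z)^\herm\bm R\,(\bm\phi-\kappa\bm z)\big]\\
  &=\E\big[\bm\phi^\herm\bm R\,\bm\phi\big]-\tfrac\pi4\tr(\bm R\bm\Phi).
\end{align*}
A draw thus passes the test
$\bm\phi^\herm\bm R\,\bm\phi\geq\frac\pi4\tr(\bm R\bm\Phi)$ with positive
probability. Repeating until one passes gives accuracy $\pi/4$ after
finitely many draws, almost surely.
\end{remark}

\section{STABILITY ANALYSIS OF THE NETWORK}\label{sec:stability}
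We can now state the main result for the model of
Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1]$, and suppose that the RIS uses phase shifts of
accuracy $\gamma$ whenever the network is not empty. Then, for every
$\bm\lambda\in\Lmax$, the network is stable under the arrival rates
$\gamma\bm\lambda$.
\end{theorem}

For constant $b$ and the design of Section~\ref{sec:design}, this is
\cite[Theorem~1]{source}: the relaxation stabilizes $\gamma\Lmax$ with
$\gamma\geq\pi/4>0.785$, and an exact solution stabilizes all of $\Lmax$.
The proof needs one inequality on the rates.

\begin{lemma}\label{lem:rate}
Let $\gamma\in(0,1]$. If $0\leq\eta\leq\eopt$, $\eta'\geq\gamma\eopt$ and
$\mathbf y\leq\mathbf x$, then
$\gamma\,r_k(\eta,\mathbf x)\leq r_k(\eta',\mathbf y)$ for all $k$.
\end{lemma}

\begin{proof}
The maps $\eta\mapsto a_k\eta/(b\eta+c)$ and $s\mapsto\log(1+s)$ are
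increasing and concave on $[0,\infty)$ and vanish at $0$. The same is
then true of their composition \eqref{eq:rate}, which is also
nonincreasing in $\mathbf x$. Hence
\begin{align*}
 \gamma\,r_k(\eta,\mathbf x)&\leq\gamma\,r_k(\eopt,\mathbf y)\\
 &\leq r_k(\gamma\eopt,\mathbf y)\leq r_k(\eta',\mathbf y).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathbf Y$ be the designed network with arrival rates
$\gamma\bm\lambda$. Since $\bm\lambda\in\Lmax$, some policy yields a
stable network $\mathbf X$ with arrival rates $\bm\lambda$. Let $\eta_t$
be the gain that this policy selects at time $t$, and set
\begin{equation*}
 \mathbf Z(t)=\mathbf X(\gamma t).
\end{equation*}
The change of time multiplies all transition rates by $\gamma$. So
$\mathbf Z$ has the same arrival rates and initial state as $\mathbf Y$,
and its departure rates are $\gamma\,r_k(\eta_{\gamma t},\mathbf Z)$.

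We realize $\mathbf Y$ and $\mathbf Z$ on one probability space by
thinning \cite{ogata}. Give them the same arrivals. All departure rates
are at most $\nu=\max_kr_k(\eopt,\mathbf 0)$. Attach to each location an
independent Poisson clock of rate $\nu$, shared by the two networks,
whose ticks carry independent marks uniform on $[0,\nu]$. In either
network, a tick removes a user from its location if that location is
occupied and the mark is below its current departure rate. The mark test
succeeds with probability equal to that rate divided by $\nu$, so each
network, following its own policy, has the required law.

We claim that $\mathbf Y(t)\leq\mathbf Z(t)$ for all $t$. This holds at
time $0$, and we argue by induction over the arrivals and ticks, which
almost surely occur one at a time and do not accumulate. An arrival
preserves the order, and so does a tick at a location with $Y_k=0$. At a
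tick with $Y_k>0$, the induction hypothesis, \eqref{eq:accuracy} and
Lemma~\ref{lem:rate} show that the departure rate of $Y_k$ is at least
that of $Z_k$. If the tick lowers $Z_k$, it therefore lowers $Y_k$ too.
This proves the claim.

It remains to average over integer times. On average, at most
$|\bm\lambda|$ users join $\mathbf X$ between times
$\lfloor\gamma t\rfloor$ and $\gamma t$, so
\begin{equation*}
 \E|\mathbf Y(t)|\leq\E|\mathbf X(\gamma t)|
 \leq\E|\mathbf X(\lfloor\gamma t\rfloor)|+|\bm\lambda|.
\end{equation*}
As $t$ runs over $\{0,\dots,T-1\}$, the integer $\lfloor\gamma t\rfloor$
stays in this set and takes each value at most $\lceil1/\gamma\rceil$
times. Thus
\begin{equation*}
 \frac1T\sum_{t=0}^{T-1}\E|\mathbf Y(t)|
 \leq\frac{\lceil1/\gamma\rceil}{T}\sum_{t=0}^{T-1}\E|\mathbf X(t)|
 +|\bm\lambda|.
\end{equation*}
The right side is bounded in $T$ because $\mathbf X$ is stable.
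\end{proof}

In summary, the designed network at time $t$ holds no more users than a
stable network holds at time $\gamma t$. Its stability is inherited from
Definition~\ref{def:region}, without appeal to any stability criterion,
even for a single queue. The argument also needs no margin between
$\bm\lambda$ and the boundary of $\Lmax$. Other mean file sizes only
divide each $r_k$ by a constant, which leaves Lemma~\ref{lem:rate} and
the proof intact.

\begin{remark}
When $b$ is constant, the theorem also identifies $\Lmax$. A fixed
configuration with gain $\eta>0$ then turns location $k$ into an M/M/1
queue with service rate $r_k(\eta)$. Such a queue satisfies
Definition~\ref{def:stable} exactly when its arrival rate is strictly
below its service rate \cite[Ch.~III]{asmussen}. By
Theorem~\ref{thm:main} with $\gamma=1$, a fixed optimal configuration
stabilizes all of $\Lmax$, so
\begin{equation*}
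 \Lmax=\prod_{k=1}^K\big[0,r_k(\eopt)\big).
\end{equation*}
Likewise, a fixed configuration with gain exactly $\gamma\eopt$
stabilizes $\beta\Lmax$, for $\beta>0$, if and only if
$\beta\leq\min_kr_k(\gamma\eopt)/r_k(\eopt)$. As $\sigma^2\to\infty$, we
have $r_k(\eta)\sim a_k\eta/c$, and this threshold tends to $\gamma$. For
such a configuration, the factor in Theorem~\ref{thm:main} is therefore
tight in the limit of large noise.
\end{remark}

\section{CONCLUSION}
We gave a short proof of the stability theorem of \cite{source} for
RIS-assisted cell-free MIMO with Poisson arrivals and exponential file
sizes. In that model, all rates are increasing concave functions of one
scalar gain and vanish with it. A design of accuracy $\gamma$ thus serves
users at least as fast as any policy slowed down by the factor $\gamma$,
and a coupling turns this fact into strong stability. The same proof
covers interference that is nondecreasing in the user population,
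including the case where empty locations are silent.

\begin{thebibliography}{99}

\bibitem{chien}
T.~Van Chien, H.~Q. Ngo, S.~Chatzinotas, M.~Di Renzo, and B.~Ottersten,
``Reconfigurable intelligent surface-assisted cell-free massive MIMO
systems over spatially-correlated channels,'' arXiv:2104.08648, 2021.

\bibitem{bonald2001}
T.~Bonald and L.~Massouli\'e, ``Impact of fairness on Internet
performance,'' in \emph{Proc. ACM SIGMETRICS}, 2001, pp.~82--91.

\bibitem{assaad}
M.~Assaad, S.~E. Hajri, T.~Bonald, and A.~Ephremides, ``Power control in
massive MIMO with dynamic user population,'' arXiv:1704.00521, 2017.

\bibitem{lin}
X.~Lin and N.~B. Shroff, ``The impact of imperfect scheduling on
cross-layer congestion control in wireless networks,'' \emph{IEEE/ACM
Trans. Netw.}, vol.~14, no.~2, pp.~302--315, 2006.

\bibitem{source}
C.~Bou Chaaya, M.~Assaad, and T.~Chahed, ``RIS-assisted cell-free MIMO
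with dynamic arrivals and departures of users: A novel network stability
approach,'' arXiv:2301.09093, 2023.

\bibitem{rao}
R.~R. Rao and A.~Ephremides, ``On the stability of interacting queues in
a multiple-access system,'' \emph{IEEE Trans. Inf. Theory}, vol.~34,
no.~5, pp.~918--930, 1988.

\bibitem{bonald2004}
T.~Bonald, S.~Borst, N.~Hegde, and A.~Prouti\`ere, ``Wireless data
performance in multi-cell scenarios,'' in \emph{Proc. ACM
SIGMETRICS/Performance}, 2004.

\bibitem{borst}
S.~Borst, M.~Jonckheere, and L.~Leskel\"a, ``Stability of parallel
queueing systems with coupled service rates,'' \emph{Discrete Event Dyn.
Syst.}, vol.~18, pp.~447--472, 2008; revised version arXiv:1001.1560.

\bibitem{so}
A.~M.-C. So, J.~Zhang, and Y.~Ye, ``On approximating complex quadratic
optimization problems via semidefinite programming relaxations,''
\emph{Math. Program.}, vol.~110, pp.~93--110, 2007.

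\bibitem{zhang}
S.~Zhang and Y.~Huang, ``Complex quadratic optimization and semidefinite
programming,'' \emph{SIAM J. Optim.}, vol.~16, no.~3, pp.~871--890, 2006.

\bibitem{rietz}
R.~E. Rietz, ``A proof of the Grothendieck inequality,'' \emph{Israel J.
Math.}, vol.~19, pp.~271--276, 1974.

\bibitem{alon}
N.~Alon and A.~Naor, ``Approximating the cut-norm via Grothendieck's
inequality,'' \emph{SIAM J. Comput.}, vol.~35, no.~4, pp.~787--803, 2006.

\bibitem{ogata}
Y.~Ogata, ``On Lewis' simulation method for point processes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~27, no.~1, pp.~23--31, 1981.

\bibitem{asmussen}
S.~Asmussen, \emph{Applied Probability and Queues}, 2nd~ed. New York:
Springer, 2003.

\end{thebibliography}

\end{document}
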